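# Multiarmed Bandits with Paid Observations: The Regret of Every Cost Table and the Price of Not Knowing It

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $N$-armed bandit game with paid observations, with losses in $[0,1]$ and costs $c_t(h)$ that vary with both the round and the arm. An oblivious adversary fixes the losses and the costs. First, when the cost table is announced in advance, we determine the minimax expected regret of every table up to universal constants. Over $T$ rounds it is of order

$$\min_{r}\Big\{r+\Big(\sum_h S_h(r)^2\Big)^{1/3}\Big\}+\min\big\{T,\sqrt{T\ln N}\big\},$$

where $S_h(r)$ is $\sum_t\sqrt{c_t(h)}$ with its $r$ largest terms removed. Even for costs in $\{0,1\}$, this can be smaller than the worst-case bound of Seldin et al. (2014) by a factor of order $(N\ln N)^{1/3}$. Second, when the costs are revealed one round at a time, we show that no algorithm attains this rate on all tables. The best possible ratio to it, in the worst case over tables and horizons, is $\Theta(\ln N/\ln\ln N)$.

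## 1. Introduction

In the multiarmed bandit with paid observations, playing an arm reveals nothing. Feedback has to be bought, and the payments count toward the regret. Seldin et al. (2014) introduced the game and allowed the cost $c_t(h)$ of observing arm $h$ in round $t$ to be arbitrary. They gave an algorithm with regret at most

$$(32\ln N)^{1/3}\Big(\sum_{t=1}^T\sqrt{\sum_{h=1}^N c_t(h)}\Big)^{2/3}+2\sqrt{T\ln N}. \tag{1}$$

Their lower bound matches (1) up to logarithms when all costs are equal. We determine how far (1) can be improved when they are not.

Our first question is how hard a given cost table is for a player who knows it. We answer it up to universal constants, and the answer differs from (1) in three ways. Costs are summed over time first and over arms second. Each arm may discard its own most expensive rounds. Finally, the cost term carries no logarithm. Removing the logarithm is the difficult step, since the adversary may let each arm take the lead exactly when it is expensive. We handle this by closely following a small random sample of arms. A combinatorial lemma shows that few other arms can gain on the best switching sequence through the sample without first falling far behind it.

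Our second question comes from the original protocol, which shows the player only the current costs. For a fixed table, the minimax regret is the same in both protocols, since an algorithm may be tailored to that table. Can one algorithm be optimal for all tables at once? We prove that it cannot. A factor of order $\ln N/\ln\ln N$ is lost even if the table is known up to a relabeling of the arms. An anytime algorithm loses no more than this.

### 1.1. Related Work

The closest work is Seldin et al. (2014). Besides (1), they prove a refinement that depends on the weights their algorithm happens to produce. Our concern is with guarantees that depend on the table alone. Tsuchiya & Ito (2024) obtain the same adversarial rate for uniform costs, together with logarithmic regret on stochastic losses. Baudry et al. (2025) treat a linear contextual version, and Tucker et al. (2023) a version in which only the played arm can be observed. We know of no earlier characterization of the regret of an arbitrary table, and no earlier bound on the value of knowing the table.

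Abernethy et al. (2015) study online learning in which one time-varying price buys the entire loss function. Purchase probabilities proportional to $1/\sqrt{c_t}$, and sums of $\sqrt{c_t}$, appear there as well as in Seldin et al. (2014). Nadimpalli et al. (2025) compare known and unknown query costs in a different task, the evaluation of Boolean functions.

Several of our tools are borrowed. The aggregation rule combines the shifted entropy of Buchbinder et al. (2012) with individual learning rates (Bubeck et al., 2017) and second-order corrections (Chen et al., 2021). Its guarantee is a tracking bound in the sense of Herbster & Warmuth (1998). Stages of geometrically increasing accuracy are familiar from median elimination (Even-Dar et al., 2002). Our leave-one-out step is the sampling argument of Clarkson (1995) and Gärtner & Welzl (2001). The nested sets in Theorem 4 follow a pattern from online load balancing (Azar et al., 1995).

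## 2. Main Results

We define the game and a rule shared by our two algorithms. Section 2.1 treats announced costs and Section 2.2 treats costs revealed online. The main proofs are in Section 3 and the remaining ones are in the appendix.

There are $N\ge2$ arms. Before play, the adversary fixes losses $\ell_t^h\in[0,1]$ and a table $c$ of finite costs $c_t(h)\ge0$.

> **Paid Observations Game**
>
> For $t=1,\dots,T$:
>
> 1. The costs $c_t(1),\dots,c_t(N)$ are shown.
> 2. The player selects an arm $H_t$ and a possibly empty set of arms $\mathcal O_t$.
> 3. The player is charged $\ell_t^{H_t}+\sum_{h\in\mathcal O_t}c_t(h)$ and sees only the losses of the arms in $\mathcal O_t$.

The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\ell_t^{H_t}+\sum_{h\in\mathcal O_t}c_t(h)\Big)-\min_h\sum_{t=1}^T\ell_t^h .$$

The *value* of a table is $V(c)=\inf\sup\mathrm{Reg}_T$. The infimum is over randomized algorithms, which may depend on all of $c$, and the supremum is over losses. For an integer $r\ge0$, let $S_h(r)$ be the sum of $\sqrt{c_1(h)},\dots,\sqrt{c_T(h)}$ without its $r$ largest terms, and put

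$$U(c)=\min_{r\ge0}\Big\{r+\Big(\sum_{h=1}^N S_h(r)^2\Big)^{1/3}\Big\}.$$

Taking $r=T$ shows that $U(c)\le T$. For any sequence $y$ we write $y(s,t]=\sum_{u=s+1}^t y_u$. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

Both algorithms choose $H_t$ by aggregating finitely many *agents*. Agent $a$ always recommends the same arm $h(a)$, and several agents may share an arm. It has parameters $\eta_a,\gamma_a>0$ and a *fee* $\theta_a=\ln(1+1/\gamma_a)/\eta_a$. After round $t$ it submits a *report* $y_t(a)\ge0$ and a number $p_t(a)\in(0,1]$.

> **Aggregation Rule**
>
> Let $g_a(v)=\gamma_a(e^{\eta_av}-1)$. Set $v_1(a)=\theta_a$ for one agent of smallest fee, and $v_1(a)=0$ for the others. In round $t$:
>
> 1. Draw an agent from $q_t(a)=g_a(v_t(a))$ and play its arm.
> 2. Put $b_t(a)=2\eta_a/p_t(a)$ and $x_t(a)=y_t(a)+b_t(a)$.
> 3. Put $v_{t+1}(a)=\max\{0,v_t(a)-x_t(a)+z_t\}$, with $z_t$ chosen so that $q_{t+1}$ sums to one.

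### 2.1. Costs Announced in Advance

**Theorem 1.** *For every $N\ge2$, $T\ge1$ and table $c$, Algorithm 1, which is given $c$, has regret*

$$\mathrm{Reg}_T=O\big(U(c)+\min\{T,\sqrt{T\ln N}\}\big)$$

*against every oblivious loss sequence.*

The algorithm needs three preparations. Its target regret is $R=U(c)+32\sqrt{T\ln N}$.

*Trimming.* Let $r$ attain the minimum in $U(c)$. In the $r$ most expensive rounds of each arm, the algorithm never buys that arm's loss. It replaces the loss by $1$ and the cost by $0$. For the modified table, $S_h:=\sum_t\sqrt{c_t(h)}$ satisfies $\sum_hS_h^2\le R^3$.

*Levels.* Put $w_h=\frac12(S_h^2/R^3+1/N)$, so that $\sum_hw_h\le1$. The *level* of arm $h$ is the smallest $n\in\{2,4,8,\dots\}$ with $w_h\ge e^{-n^2}$.

*Probes.* A *probe* of arm $h$ with *accuracy* $\sigma$ has its own independent coins. In each round in which it runs, it buys $\ell_t^h$ with probability

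$$p_t=\min\Big\{1,\frac{S_h}{\sigma^2\sqrt{c_t(h)}}\Big\},$$

where $p_t=1$ if $c_t(h)=0$. It reports $y_t=\ell_t^h/p_t$ if it buys, and $y_t=0$ otherwise.

Each nonempty level $n=2^k$ uses the probes below. All except the tests are agents.

| Probe | Number | Accuracy $\sigma$ | $\eta$ | $\gamma$ |
|---|---|---|---|---|
| scout | $n^7$ for the level | $R/n^5$ | $n^2/R$ | $n^{-8}$ |
| coarse | one per arm $h$ | $R/4$ | $1/R$ | $w_h$ |
| fine | one per arm $h$ | $R/(4n^2)$ | $n^2/R$ | $w_h$ |
| test $j$, for $1\le j\le k$ | one per arm $h$ | $R/2^j$ | – | – |

> **Algorithm 1** (announced costs)
>
> If $T\le\ln N$, play arbitrarily and buy nothing. Otherwise trim the table and run the Aggregation Rule on the agents of all levels. For each nonempty level $n=2^k$, proceed as follows.
>
> Draw the arm of each scout independently from the level, with probabilities proportional to $w_h$. Scouts and coarse probes run in every round. A fine probe reports $1$, together with its number $p_t$, until it is started.
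>
> Put $\varepsilon=4R/n$. Let $B(t)$ be the least total report over rounds $1,\dots,t$ of a sequence of this level's scouts, with $\varepsilon$ added for each maximal run of one scout. Put $B(0)=0$.
>
> *Monitor* each arm of the level, beginning in stage $1$. In stage $j$, run its test $j$. Suppose this stage began after round $s$. Write $y^{\rm c}$ and $y^j$ for the reports of the arm's coarse probe and test $j$, and put $\delta_j=4R/2^j$. After round $t$:
>
> 1. If $y^{\rm c}(0,t]\ge B(t)+2n^2R$, the arm is *dismissed* and its monitoring ends.
> 2. Otherwise, if $B(t)-B(s)-y^j(s,t]>8\delta_j$, the arm *passes* stage $j$. For $j<k$ it enters stage $j+1$. For $j=k$ it is *promoted*: monitoring ends, and its fine probe runs from round $t+1$ onward.

A dismissed arm can still be played through its coarse agent. That agent has a large fee, but the arm is far enough behind $B$ to cover it. A promoted arm has a small fee but is expensive to follow. The main task of the proof is to show that promotions are rare.

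The next theorem matches Theorem 1 separately for each table.

**Theorem 2.** *For every $N\ge2$, $T\ge1$ and table $c$,*

$$V(c)\ge\max\Big\{\frac{U(c)}{40},\ \frac{\min\{T,\sqrt{T\ln N}\}}{6}\Big\}.$$

*Consequently, $V(c)=\Theta\big(U(c)+\min\{T,\sqrt{T\ln N}\}\big)$.*

To compare with (1), take $r=0$ and apply Minkowski's inequality:

$$U(c)\le\Big(\sum_h\Big(\sum_t\sqrt{c_t(h)}\Big)^2\Big)^{1/3}\le\Big(\sum_t\sqrt{\sum_hc_t(h)}\Big)^{2/3}.$$

Thus the factor $(\ln N)^{1/3}$ in (1) is never needed for announced costs. If the costs do not depend on $t$ and sum to $C$ over the arms, then $U(c)=\min\{T,C^{1/3}T^{2/3}\}$.

The order of summation can matter much more than the logarithm. Divide the game into $N$ equal blocks, and let arm $h$ cost $1$ in block $h$ and nothing elsewhere. For $T\ge N^2(\ln N)^3$ we obtain $V(c)=\Theta(T^{2/3}/N^{1/3})$, whereas (1) is of order $T^{2/3}(\ln N)^{1/3}$.

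### 2.2. Costs Revealed Online

For $N\ge3$ put $\kappa_N=\ln N/\ln\ln N$ and $\lambda=2(\ln N)^{1/3}$. Let $c_{1:t}$ denote the first $t$ rows of the table.

> **Algorithm 2** (online costs)
>
> In rounds $t\le\ln N$, play arbitrarily and buy nothing. In later rounds, let $R$ be the smallest power of two that is at least $U(c_{1:t})+2\sqrt{t\ln N}$.
>
> For each new value of $R$, restart the Aggregation Rule with one agent per arm, $\eta=\lambda/(4R)$ and $\gamma=1/N$. In round $t$, for each arm $h$:
>
> 1. Let $s_t(h)$ be $S_h(R)$ computed from $c_{1:t}$. Let $w_t(h)$ be the least element of $\{\lambda^i/N:i=0,1,\dots\}$ that is at least $s_t(h)^2/R^3$.
> 2. If $c_t(h)>w_t(h)R$, *skip* the arm: report $1$, with $p_t(h)=1$.
> 3. Otherwise buy its loss with probability $p_t(h)=\min\{1,\lambda\sqrt{w_t(h)/(Rc_t(h))}\}$, taken as $1$ at zero cost. Report $\ell_t^h/p_t(h)$ if it is bought, and $0$ if not.

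**Theorem 3.** *Let $N\ge3$. Algorithm 2 uses neither future costs nor the horizon. For every $T$ and all obliviously chosen costs and losses, it satisfies*

$$\mathrm{Reg}_T=O\big(\kappa_N\,V(c_{1:T})\big).$$

The polynomial improvement over (1) therefore holds in the original protocol as well. The factor $\kappa_N$ cannot be reduced.

**Theorem 4.** *For every $N\ge16$ and $T\ge(\ln N)^3$ there is a table $c$, with entries at most $T/\sqrt N$, such that:*

1. *$V(c)=O(T/\kappa_N)$.*
2. *Every algorithm that sees the costs online has $\mathrm{Reg}_T\ge T/10$ on some table obtained from $c$ by permuting the arms, with some oblivious loss sequence. The algorithm may know $T$ and the unpermuted table.*

Permuting the arms does not change $V$. Hence the optimal worst-case ratio $\mathrm{Reg}_T/V(c)$ is $\Theta(\ln N/\ln\ln N)$.

The separation does not require linear regret. Extend the table with free rounds to any length between $T$ and $T^2/(\ln N)^3$, and give all arms loss zero in the new rounds. By Theorem 1 the value is still $O(T/\kappa_N)$, and the lower bound $T/10$ still holds.

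## 3. Proofs

Both upper bounds use a tracking guarantee for the Aggregation Rule. A *path* is a sequence of agents $\mathbf a=(a_1,\dots,a_T)$, and its *segments* are its maximal constant runs. Let $\mathrm{fee}(\mathbf a)$ be the sum, over segments, of the fee of the segment's agent.

**Lemma 5.** *The Aggregation Rule is well defined, and for every path,*

$$\sum_t\langle q_t,x_t\rangle\le\sum_tx_t(a_t)+\mathrm{fee}(\mathbf a)+\min_a\theta_a+\frac12\sum_{t,a}\eta_a\big(q_t(a)+\gamma_a\big)x_t(a)^2 .$$

Write $\mathbb E_t$ for expectation given the randomness before round $t$.

**Corollary 6.** *Suppose the numbers $p_t(a)$ are deterministic, and that*

$$p_t(a)\ge4\eta_a^2,\qquad \mathbb E_t\,y_t(a)\ge\ell_t^{h(a)},\qquad \mathbb E_t\,y_t(a)^2\le1/p_t(a).$$

*Then for every path, even one chosen in hindsight,*

$$\mathbb E\sum_t\ell_t^{H_t}\le\mathbb E\Big[\sum_t\big(y_t(a_t)+b_t(a_t)\big)+\mathrm{fee}(\mathbf a)\Big]+\min_a\theta_a+\sum_a\gamma_a\sum_tb_t(a).$$

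*Proof.* Suppressing indices, $\frac\eta2\mathbb E_tx^2\le\eta/p+\eta b^2\le b$, since $\eta/p=b/2$ and $\eta b\le1/2$. Take expectations in Lemma 5 and cancel $\mathbb E\sum_t\langle q_t,b_t\rangle$ from both sides. ∎

The next lemma limits promotions. Fix $\varepsilon>0$, $D\ge0$ and real sequences $y^1,\dots,y^m$, where $m\ge2$. For a nonempty index set $A$, consider paths through the sequences in $A$ on rounds $s+1,\dots,t$. Let $P_A(s,t]$ be the least value of the sum along such a path plus $\varepsilon$ per segment, with $P_A(t,t]=0$. Concatenating and cutting paths gives, for $s\le t\le u$,

$$P_A(s,u]\le P_A(s,t]+P_A(t,u]\le P_A(s,u]+\varepsilon. \tag{2}$$

Say that a sequence $y$ *escapes* $A$ if there are $s<t$ such that

$$y(s,t]\le P_A(s,t]-4\varepsilon\qquad\text{and}\qquad y(0,u]\le P_A(0,u]+D\ \text{ for all }u\le t. \tag{3}$$

**Lemma 7.** *There are at most $D/\varepsilon+3$ indices $j$ for which $y^j$ escapes $\{1,\dots,m\}\setminus\{j\}$.*

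The bound depends on neither the number of sequences nor their length. Lemmas 5 and 7 are proved in Appendices B and C.

### 3.1. Proof of Theorem 1

If $T\le\ln N$, the regret is at most $T=\min\{T,\sqrt{T\ln N}\}$. Assume $T>\ln N$. Trimming can only raise the player's loss, and it raises each arm's total loss by at most $r\le R$. It therefore suffices to prove regret $O(R)$ for the modified losses and costs.

**Step 1: Probes and parameters.** Draw the coins of every probe for all $T$ rounds in advance. This defines the sequence $y$ that it would report if it ran throughout. For a probe of arm $h$ with accuracy $\sigma$,

$$\sum_t\Big(\frac1{p_t}-1\Big)\le\sigma^2,\qquad \sum_tc_t(h)p_t\le\frac{S_h^2}{\sigma^2}\le\frac{2w_hR^3}{\sigma^2}. \tag{4}$$

Call $\xi=\max_t|y(0,t]-\ell^h(0,t]|$ the *error* of the probe. The reports are independent and unbiased, with total variance at most $\sigma^2$. The maximal inequalities of Kolmogorov and Doob give

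$$\mathbb P(\xi>z)\le\sigma^2/z^2,\qquad\mathbb E\xi\le2\sigma. \tag{5}$$

On any interval, the total report is within $2\xi$ of the total loss.

Since $w_h\ge1/(2N)$, an arm of level $n$ satisfies

$$e^{-n^2}\le w_h\le e^{1-n^2/4},\qquad n^2\le8\ln N\le R/4. \tag{6}$$

Thus every agent has $\eta\le1/4$, $\eta\sigma\le1/4$ and $\eta T\le R/128$. In particular, $4\eta^2/p_t\le4\eta^2(1+\sigma^2)\le1$. Whether a fine probe is running is determined before the round. Corollary 6 therefore applies conditionally on the scouts' arms.

Using $\ln(1+n^8)\le9\ln n\le4n$ and $\ln(1+1/w_h)\le2n^2$, the fees satisfy

$$\theta_{\rm scout}\le\varepsilon,\qquad\theta_{\rm coarse}\le2n^2R,\qquad\theta_{\rm fine}\le2R.$$

We also have $\sum_a\gamma_a\le3$, and $\sum_tb_t(a)\le2\eta_a(T+\sigma_a^2)\le R$ for every agent.

We will use only paths that visit the scouts of one level $n$ and at most one other agent. Write $b_t=2\eta+2\eta(1/p_t-1)$. By (4), such a path has

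$$\sum_tb_t(a_t)\le\frac R{64}+n^7\cdot\frac{2n^2}{R}\cdot\frac{R^2}{n^{10}}+\frac R8\le2R.$$

If $Y$ denotes its total report plus its fees, Corollary 6 gives

$$\mathbb E\sum_t\ell_t^{H_t}\le\mathbb EY+7R. \tag{7}$$

**Step 2: The loss.** Fix a best arm $h$, with level $n=2^k$ and total loss $L$. Let $\tau\le T$ be the last round in which it is monitored, and put $X(t)=B(t)-\ell^h(0,t]$. Denote the errors of its probes by $\xi_1,\dots,\xi_k,\xi_{\rm c},\xi_{\rm f}$. Let $\xi_0$ be the error of the first scout of its level.

Suppose stage $j$ occupies rounds $s+1,\dots,t$. It had not been passed by the end of round $t-1$, so

$$X(t-1)-X(s)\le8\delta_j+2\xi_j .$$

Appending the first scout to an optimal path shows that

$$X(t)-X(t-1)\le B(t)-B(t-1)\le\varepsilon+1+2\xi_0 .$$

Summing over stages,

$$X(\tau)\le\Xi:=\sum_{j=1}^k(8\delta_j+2\xi_j)+k(\varepsilon+1+2\xi_0).$$

By (5) and (6), $\mathbb E\Xi\le40R$.

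On rounds $1,\dots,\tau$, take the path of scouts that attains $B(\tau)$. Its reports and fees total at most $B(\tau)$. Complete it according to the fate of $h$.

- If $h$ is neither dismissed nor promoted, then $\tau=T$ and $Y\le B(T)\le L+\Xi$.
- If $h$ is promoted, continue with its fine agent. Then $Y\le B(\tau)+2R+\ell^h(\tau,T]+2\xi_{\rm f}\le L+\Xi+2R+2\xi_{\rm f}$.
- If $h$ is dismissed, continue with its coarse agent. Then $Y\le B(\tau)+2n^2R+y^{\rm c}(\tau,T]\le y^{\rm c}(0,T]\le L+\xi_{\rm c}$.

In all cases $Y\le L+\Xi+2R+2\xi_{\rm f}+\xi_{\rm c}$, so $\mathbb EY\le L+43R$. By (7), the player's expected loss is at most $L+50R$.

**Step 3: Few arms pass many stages.** Fix a nonempty level $n=2^k$, and let $W_n$ be the sum of $w_h$ over its arms. In this step, sums over $h$ range over that level.

For the analysis only, give each arm an independent *ghost* probe with the accuracy of a scout. Denote its reports by $y^{\rm g}$ and its error by $\xi_{\rm g}$. Put $D=4n^2R$, and let $A$ index the scouts of the level, so that $B(t)=P_A(0,t]$. Let $F_h$ be the event that the ghost of $h$ escapes $A$, or $\xi_{\rm g}>\varepsilon$, or $\xi_{\rm c}>n^2R$.

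Draw $h$ independently with probability $w_h/W_n$. Because the losses and costs are fixed, its ghost and the $n^7$ scouts produce independent, identically distributed sequences. By symmetry and Lemma 7, the ghost escapes with probability at most

$$\frac{D/\varepsilon+3}{n^7+1}=\frac{n^3+3}{n^7+1}.$$

Adding the two error probabilities from (5),

$$\sum_hw_h\mathbb P(F_h)\le W_n\Big(\frac{n^3+3}{n^7+1}+\frac1{16n^8}+\frac1{16n^4}\Big)\le\frac{2W_n}{n^4}. \tag{8}$$

Now suppose that $F_h$ fails and that $h$ passes stage $j$, which occupies rounds $s+1,\dots,t$. The arm was not dismissed in any round $u\le t$. For all such $u$,

$$y^{\rm g}(0,u]\le y^{\rm c}(0,u]+n^2R+\varepsilon\le B(u)+D.$$

The second condition of (3) thus holds for the ghost, so the first must fail. With (2), this gives

$$y^{\rm g}(s,t]>P_A(s,t]-4\varepsilon\ge B(t)-B(s)-4\varepsilon.$$

Since $y^j(s,t]\ge y^{\rm g}(s,t]-2\varepsilon-2\xi_j$ and $\varepsilon\le\delta_j$, passing the stage implies

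$$8\delta_j<B(t)-B(s)-y^j(s,t]<6\delta_j+2\xi_j .$$

Hence $\xi_j>\delta_j$.

The events $\{\xi_j>\delta_j\}$ involve disjoint sets of coins. By (5), each has probability at most $1/16$. Combining this with (8) and $n^4=16^k$, we obtain for $0\le j\le k$

$$\sum_hw_h\,\mathbb P(h\text{ passes stages }1,\dots,j)\le3W_n16^{-j}. \tag{9}$$

**Step 4: The payments.** We charge each probe separately, which can only overcount. By (4), the coarse probes cost at most $32R$ in expectation. By (4) and (6), the scouts cost at most

$$\sum_{n=2,4,8,\dots}2n^{17}e^{1-n^2/4}R=O(R).$$

The event that a test or fine probe is started is independent of that probe's own coins. Once started, the probe pays at most what it would pay by running throughout. By (4), the expectation of that amount is at most $2\cdot4^jw_hR$ for test $j$, and at most $32\cdot16^kw_hR$ for the fine probe. By (9), the tests and fine probes of level $n$ cost at most

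$$3W_nR\Big(\sum_{j\ge1}2\cdot4^j\,16^{1-j}+32\Big)=128W_nR$$

in expectation. Since $\sum_nW_n\le1$, the total expected payment is $O(R)$. Together with Step 2, this proves the theorem. ∎

### 3.2. Proof of Theorem 3

Adding a row to a table cannot decrease any $S_h(r)$, so the parameter $R$ never decreases. Call a maximal run of rounds with the same $R$ an *epoch*, and truncate the last epoch at $T$. Epochs and purchase probabilities depend only on the costs, so they are deterministic.

Fix an epoch. Its length is at most $R^2/\ln N$, and $R\ge2\ln N\ge\lambda\ge2$. The minimizer in $U(c_{1:t})$ is at most $R$, so throughout the epoch

$$\sum_hs_t(h)^2\le R^3. \tag{10}$$

For each arm, $w_t(h)$ is nondecreasing within the epoch. By (10) it takes at most $J=1+\lceil\ln N/\ln\lambda\rceil$ values. Call a maximal run with a common value a *phase* of that arm.

Consider a phase with value $w$, and put $Z=\sqrt{wR^3}$. At its last round, $s_t(h)\le Z$. Hence, apart from at most $R$ exceptional rounds, the numbers $\sqrt{c_t(h)}$ in the phase sum to at most $Z$.

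A round is skipped exactly when $\sqrt{c_t(h)}>Z/R$, so the phase has at most $2R$ skipped rounds. Over its other rounds,

$$\sum\sqrt{c_t(h)}\le Z+R\cdot\frac ZR=2Z,\qquad p_t(h)=\min\Big\{1,\frac{\lambda Z}{R^2\sqrt{c_t(h)}}\Big\}\ge\frac\lambda R\ge4\eta^2 .$$

Summing over the phase therefore gives

$$\sum\Big(\frac1{p_t(h)}-1\Big)\le\frac{2R^2}{\lambda},\qquad\text{expected payment}\le\frac{2\lambda Z^2}{R^2}=2\lambda wR .$$

The values of $w$ for one arm sum to at most twice the last of them. That last value is at most $1/N+\lambda s_t(h)^2/R^3$, where $t$ ends the epoch. By (10), the expected payment for all arms in the epoch is at most $4\lambda(1+\lambda)R$.

For every arm, the expected total report in the epoch exceeds the total loss by at most $2JR$. Moreover,

$$\sum_tb_t(h)\le2\eta\Big(\frac{R^2}{\ln N}+\frac{2JR^2}\lambda\Big)\le(J+1)R .$$

Every fee equals $4R\ln(N+1)/\lambda$. Apply Corollary 6 to a constant path. The regret in the epoch against any arm, including payments, is at most

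$$\Big(2J+2(J+1)+\frac{8\ln(N+1)}\lambda+4\lambda(1+\lambda)\Big)R=O(\kappa_NR),$$

because $J\le2+3\kappa_N$ and $(\ln N)^{2/3}=O(\kappa_N)$.

Epochs exist only if $T>\ln N$, and their values of $R$ sum to $O(U(c_{1:T})+\sqrt{T\ln N})$. The initial rounds contribute at most $\min\{T,\ln N\}\le\min\{T,\sqrt{T\ln N}\}$. Theorem 2 now bounds the total by $O(\kappa_NV(c_{1:T}))$. ∎

### 3.3. Proof of Theorem 4

**The table.** Let $J\ge1$ be the largest integer with $(4J^2)^J\le\sqrt N$. Then $J\le\ln N$. Maximality gives $4(J+1)\ln(2J+2)>\ln N$, so $J=\Omega(\kappa_N)$. Put

$$\mu=4J^2,\qquad n_j=\lceil\sqrt N\rceil\,\mu^{J-j}\quad(j=1,\dots,J).$$

We have $4\le n_J\le n_1\le N$.

Split the rounds into $J$ consecutive blocks of length at most $r=\lceil T/J\rceil$. In block $j$, each of the arms $1,\dots,n_j$ costs $T/n_j$, and the other arms are free. All entries are at most $T/\sqrt N$.

**Its value.** A player who knows the table can ignore each arm during its last paid block. If that is block $1$, then $S_h(r)=0$. If it is block $j\ge2$, then

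$$S_h(r)\le r\sum_{i<j}\sqrt{T/n_i}\le2r\sqrt{T/n_{j-1}},$$

and there are at most $n_j=n_{j-1}/\mu$ such arms. Therefore

$$\sum_hS_h(r)^2\le\frac{4Jr^2T}{\mu}=\frac{r^2T}J\le r^3 .$$

It follows that $U(c)\le2r\le4T/J$. Also $\sqrt{T\ln N}\le T/\ln N\le T/J$. Theorem 1 gives $V(c)=O(T/\kappa_N)$.

**The online lower bound.** Permute the arms uniformly at random. Let $A_j$ be the image of $\{1,\dots,n_j\}$, and let $h^*$ be the image of arm $1$. In every round, $h^*$ has loss $0$ and every other arm has loss $1$. Given $A_1,\dots,A_j$, the arm $h^*$ is uniform on $A_j$.

Fix the algorithm's internal randomness. Define its *null run* by giving it the same costs but answering every observation with $1$. The choices $(H_t^0,\mathcal O_t^0)$ of this run up to a round in block $j$ are functions of $A_1,\dots,A_j$. Let $\rho$ be the first round by whose end the null run has paid more than $T/4$, with $\rho=T+1$ if there is none.

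Let $E_1$ be the event that the null run observes $h^*$ before round $\rho$. Write $j(t)$ for the block of round $t$. The payment in that round is $T|\mathcal O_t^0\cap A_{j(t)}|/n_{j(t)}$, so

$$\mathbb P(E_1)\le\mathbb E\sum_{t<\rho}\frac{|\mathcal O_t^0\cap A_{j(t)}|}{n_{j(t)}}\le\frac14 .$$

Let $E_2$ be the event that the null run plays $h^*$ at least $3T/4$ times. Each round has $\mathbb P(H_t^0=h^*)\le1/n_J\le1/4$. Markov's inequality gives $\mathbb P(E_2)\le1/3$.

Suppose neither event occurs. The actual run then makes the same choices as the null run through round $\min\{\rho,T\}$. If $\rho\le T$, it pays more than $T/4$. Otherwise it suffers loss more than $T/4$.

The best arm has total loss zero, so the regret is nonnegative on every outcome. Its average is at least $(1-\frac14-\frac13)\frac T4>\frac T{10}$. Averaging also over the internal randomness, some fixed permutation gives $\mathrm{Reg}_T\ge T/10$. ∎

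## 4. Discussion

Against an oblivious adversary, the regret of a cost table is determined by a trimmed mixed norm together with the full-information term. An algorithm that sees costs online can come within $O(\ln N/\ln\ln N)$ of this value on every table, and in general no closer. What it lacks in the hard example is knowledge of which expensive period will be an arm's last, and can therefore be ignored.

The table in Theorem 4 has costs as large as roughly $T/\sqrt N$. We have not determined the best ratio when costs are confined to $[0,1]$ and $T$ tends to infinity with $N$ fixed. The constant in Theorem 1 is large, mostly because of the scouts, and a simpler algorithm with the same rate would be useful. Finally, our guarantees are in expectation, and the symmetry argument behind (8) relies on obliviousness.

## A. Proof of Theorem 2

We use a standard full-information construction (see Cesa-Bianchi & Lugosi, 2006) and a change of measure in the manner of Auer et al. (2002). In the latter, each arm's gap follows its own cost profile. Fix an algorithm and let $\bar R$ be its worst-case regret on $c$. Then $\bar R$ also bounds its average regret under any distribution on losses.

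**Step 1: The full-information term.** Put $k=\min\{T,\lfloor\log_2N\rfloor\}$. Label the arms by $k$-bit strings so that every string occurs. Use $k$ blocks of length $m=\lfloor T/k\rfloor$, with zero losses in any remaining rounds. In each round of block $j$, toss a fair coin. An arm has loss $1$ if its $j$th bit differs from the coin, and loss $0$ otherwise.

The player's expected loss is $km/2$, and the best arm agrees with the majority in every block. By Khintchine's inequality, a sum of $m$ independent random signs has expected absolute value at least $\sqrt{m/2}$. Hence

$$\bar R\ge\frac k2\sqrt{\frac m2}\ge\frac{\sqrt{kT}}4\ge\frac16\min\{T,\sqrt{T\ln N}\}.$$

The same chain shows that $\bar R\ge1/4$.

**Step 2: The environments.** Put $r=\lfloor16\bar R\rfloor+1$. We will prove $U(c)\le2r$, which gives $U(c)\le32\bar R+2\le40\bar R$. If $r\ge T$, this follows from $U(c)\le T$. Assume $r<T$.

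Relabel the arms so that arm $N$ has the smallest $S_h(r)$. Let $I$ be the set of $h<N$ with $S_h(r)>0$. For $h\in I$, let $\beta_h$ be the $r$th largest of the numbers $\sqrt{c_t(h)}$, and define

$$d_t(h)=\frac{r\min\{\sqrt{c_t(h)},\beta_h\}}{r\beta_h+S_h(r)}.$$

These numbers satisfy

$$0\le d_t(h)\le1,\qquad\sum_td_t(h)=r,\qquad d_t(h)^2\le\frac{r^2c_t(h)}{S_h(r)^2}. \tag{11}$$

Set $d_t(h)=0$ for $h\notin I$.

In environment $0$, all losses are independent Bernoulli variables with means $\frac12+\frac14d_t(h)$. Environment $h\in I$ differs only in that the means of arm $h$ are $\frac12-\frac14d_t(h)$. Let $\mathbb P_0$ and $\mathbb P_h$ be the corresponding laws of the algorithm's actions and observations.

**Step 3: The algorithm must distinguish them.** For $h\in I$, let $G_h=\sum_td_t(h)\mathbf 1\{H_t=h\}\in[0,r]$, and let $C_h$ be the total payment for arm $h$. Comparing with arm $N$ in environment $0$, and with arm $h$ in environment $h$, gives

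$$\bar R\ge\sum_{h\in I}\mathbb E_0\Big[\frac{G_h}4+C_h\Big],\qquad\bar R\ge\frac{r-\mathbb E_hG_h}4 . \tag{12}$$

Since $\bar R<r/16$, we have $\mathbb E_0G_h<r/4$ and $\mathbb E_hG_h>3r/4$. The total variation distance between $\mathbb P_0$ and $\mathbb P_h$ therefore exceeds $1/2$. Pinsker's inequality yields $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\ge1/2$.

**Step 4: The cost of distinguishing them.** Bernoulli laws satisfy $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. One observation of arm $h$ in round $t$ thus contributes at most $\frac43d_t(h)^2$ to the divergence. The chain rule and (11) give

$$\frac12\le\frac43\sum_t\mathbb P_0(h\in\mathcal O_t)\,d_t(h)^2\le\frac{4r^2}{3S_h(r)^2}\,\mathbb E_0C_h .$$

Substitute this into (12). By the choice of arm $N$,

$$\frac r{16}>\bar R\ge\frac3{8r^2}\sum_{h\in I}S_h(r)^2\ge\frac3{16r^2}\sum_{h=1}^NS_h(r)^2 .$$

Hence $\sum_hS_h(r)^2\le r^3$ and $U(c)\le2r$. ∎

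## B. Proof of Lemma 5

Since $g_a(0)=0$ and $g_a(\theta_a)=1$, the vector $q_1$ is a distribution. Suppose $q_t$ is one. The sum of $q_{t+1}$ is continuous in $z_t$, is at most $1$ at $z_t=0$, and tends to infinity with $z_t$. A suitable $z_t$ therefore exists, and $0\le v_t(a)\le\theta_a$ always holds.

The update gives $z_t-x_t(a)\le v_{t+1}(a)-v_t(a)$. Over a segment spent on agent $a$, the right side sums to at most $\theta_a$. Hence

$$\sum_tz_t\le\sum_tx_t(a_t)+\mathrm{fee}(\mathbf a). \tag{13}$$

For real vectors $v$, define the convex, nonnegative function $\Phi(v)=\sum_a\int_0^{v(a)}g_a(u)\,du$. Its gradient at $v_t$ is $q_t$. Whenever $q_{t+1}(a)>0$, we have $v_t(a)-x_t(a)-v_{t+1}(a)=-z_t$. Convexity gives

$$\Phi(v_t-x_t)\ge\Phi(v_{t+1})+\langle q_{t+1},v_t-x_t-v_{t+1}\rangle=\Phi(v_{t+1})-z_t .$$

The derivative $g_a'=\eta_a(g_a+\gamma_a)$ is increasing and $x_t\ge0$. Taylor's theorem gives

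$$\Phi(v_t-x_t)\le\Phi(v_t)-\langle q_t,x_t\rangle+\frac12\sum_a\eta_a\big(q_t(a)+\gamma_a\big)x_t(a)^2 .$$

Combine these two inequalities and sum over $t$. The lemma follows from (13), $\Phi(v_{T+1})\ge0$ and $\Phi(v_1)\le\min_a\theta_a$. ∎

## C. Proof of Lemma 7

Write $P_{-j}$ for $P_{\{1,\dots,m\}\setminus\{j\}}$. Let $E$ be the set of escaping indices. We may assume $|E|\ge3$. For each $j\in E$, choose $s_j<t_j$ witnessing (3).

Let $f,g\in E$ have the two largest values of $t_j$, and put $t=\min\{t_f,t_g\}$. Name them so that $y^f(0,t]\le y^g(0,t]$. Every other $j\in E$ has $t_j\le t$.

Start with $A=\{f\}$, for which $P_A(0,t]=y^f(0,t]+\varepsilon$. Add the indices of $E\setminus\{f,g\}$ one at a time. Just before $j$ is added we have $j\notin A$, so

$$y^j(s_j,t_j]\le P_{-j}(s_j,t_j]-4\varepsilon\le P_A(s_j,t_j]-4\varepsilon .$$

Use sequence $j$ on this interval and optimal paths through $A$ on either side. Two applications of (2) give

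$$\begin{aligned}
P_{A\cup\{j\}}(0,t]&\le P_A(0,s_j]+y^j(s_j,t_j]+\varepsilon+P_A(t_j,t]\\
&\le P_A(0,s_j]+P_A(s_j,t_j]+P_A(t_j,t]-3\varepsilon\\
&\le P_A(0,t]-\varepsilon .
\end{aligned}$$

Each addition thus lowers $P_A(0,t]$ by at least $\varepsilon$, however the intervals overlap.

The final set $A$ does not contain $g$. Since $t\le t_g$, the second condition of (3) for $g$ yields

$$y^g(0,t]-D\le P_{-g}(0,t]\le P_A(0,t]\le y^f(0,t]+\varepsilon-(|E|-2)\varepsilon .$$

As $y^f(0,t]\le y^g(0,t]$, we conclude that $(|E|-3)\varepsilon\le D$. ∎
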